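# Uniform Crossover Removes the Polynomial Speedup From Dynamic Population Sizes on CLIMB

Claude

*Autonomous unpublished manuscript*

## Abstract

A fixed population can waste evaluations while a multi-objective evolutionary algorithm climbs towards the Pareto front. Opris (2026) proved this for the mutation-only NSGA-II on the problem $\mathrm{CLIMB}_\ell$, whose front has $\ell$ points. There, a population of size $\mu$ needs $\Omega(\mu n)$ evaluations, and dynamic population sizes are polynomially faster for suitable $\ell$. We show that crossover removes this polynomial gap. We consider NSGA-II with uniform parent selection, $\mu$ offspring per generation, and uniform crossover with any constant probability $p\in(0,1)$. For every $\ell$ and every polynomially bounded $\mu\ge\sqrt n\,e^{C\sqrt{\ln n}}$, where $C$ is a sufficiently large constant, it reaches the front in expected $n^{1/2+o(1)}$ generations. The exponent $1/2$ is optimal. With a suitable fixed $\mu$, it covers the front in expected $(n+\ell^2)n^{o(1)}$ evaluations. The speedup was proved only for values $\ell\le n^{1/2+o(1)}$. In this range, no population size rule based on objective values can gain more than a factor $n^{o(1)}$. The proof shows that the initial diversity withstands elitist selection, arbitrary tie-breaking and the loss of infeasible offspring.

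## 1 Introduction

NSGA-II [2] must keep a population at least as large as the Pareto front that it is to cover. Long before it reaches the front, it already pays for this population in every generation. This suggests starting small and growing the population when needed. Two recent runtime analyses support the idea [1, 4].

Opris [1] isolated the cost of a fixed population during hill climbing. On his problem $\mathrm{CLIMB}_\ell$, GSEMO and a dynamic NSGA-II cover the front in expected $O(n\log n+\ell^2\log(en/(n-2\ell+3)))$ evaluations. With a fixed population size $\mu\ge\ell$, NSGA-II needs $\Omega(\mu n)$ evaluations to find one Pareto-optimal point [1, Theorems 10 and 14]. For $\ell=\sqrt n$, this is a gap between $n\log n$ and $n^{3/2}$.

The lower bound follows lines of descent in which every individual has one parent. In practice, however, NSGA-II uses crossover, and then the population is also a supply of bit values. We ask whether a fixed population is still wasteful in this case.

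**Our contribution:** On $\mathrm{CLIMB}_\ell$ it is not, up to subpolynomial factors. We add uniform crossover with a constant probability $p\in(0,1)$ to the fixed-size NSGA-II of [1], with $\mu$ offspring per generation, and change nothing else. Let $\mu$ be polynomially bounded and at least $\sqrt n\,e^{C\sqrt{\ln n}}$. Theorem 10 shows the following for every $\ell$.

- The front is reached in expected $\sqrt n\,e^{O(\sqrt{\ln n})}$ generations, instead of $\Omega(n)$. This holds for every way of breaking ties in the critical layer.
- With crowding distance and the smallest such $\mu\ge4\ell$, the front is covered in expected $(n+\ell^2)e^{O(\sqrt{\ln n})}$ evaluations. This matches the bound for the dynamic algorithms of [1] up to a factor $n^{o(1)}$.

Theorem 11 shows that the first bound is tight up to a factor $n^{o(1)}$. For $\ell\le n^{1/2+o(1)}$ the second is tight in the same sense, even among algorithms that use both crossover and dynamic population sizes.

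The source of the speedup is simple. At distance $k$ from the front, crossover of two sufficiently different parents changes $k$ by about $\sqrt k$. The difficulty is to prove that the parents remain different. Good individuals survive and are copied, crowding distance favors some of them, and offspring outside a narrowing feasible band are discarded.

We weight each individual by an estimate of its contribution to a later generation. The weights depend on the future, but they are monotone in the fitness. Sampling errors therefore need to be controlled only for threshold functions. Under these weights, the frequency of correct bits can fall only through small error terms, and the spread of linear statistics contracts. Discarding infeasible offspring also pushes the population away from the boundary of the band, which limits how many are discarded.

**Related work:** The runtime analysis of NSGA-II began with [3]. Doerr, Krejca and Wietheger [4] proved speedups from doubling the population on OneMinMax and OneJumpZeroJump. The $\Omega(\mu n)$ barrier for mutation goes back to Witt's family trees [5]. Crossover provably helps NSGA-II to cross fitness valleys [6, 7]. For standard elitist genetic algorithms with small populations on OneMax, gains by constant factors were shown in [8, 9]. Cerf and Lengler [10] discuss why large diversity is hard to analyze.

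For OneMax, about $\sqrt n$ generations and a population of about $\sqrt n$ were predicted from approximate models [11, 12]. Rigorous bounds of this kind are known for the UMDA, which samples its bits independently [13]. We assume no such independence. Our weights are a version of Fisher's reproductive value (see [14]), and the Gaussian kernel that defines them is that of the infinitesimal model [15].

## 2 Preliminaries

**Notation:** Let $n$ be divisible by four, $m=n/2$ and $L=\sqrt{\ln n}$. A string $x\in\{0,1\}^n$ has halves $x^1$ and $x^2$. Let $z(x)\in\{0,1\}^m$ indicate the zeros of $x^1$, and put
$$k(x)=|x^1|_0,\qquad d(x)=|x^2|_1-n/4 .$$
We write $H(x,y)$ for the Hamming distance of $x^1$ and $y^1$, and $\|\cdot\|$ for the Euclidean norm.

**Algorithm:** The population $P_0$ consists of $\mu$ independent uniform strings. Generation $t$ creates a multiset $Q_t$ of $\mu$ independent offspring, each as follows.

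1. With probability $p$, choose parents $x,y\in P_t$ independently and uniformly, and take each bit from one of them uniformly at random. Otherwise, copy a uniform parent $x$ and set $y=x$.
2. Flip each bit with probability $1/n$. We denote the number of flips by $F$.

Then $R_t=P_t\cup Q_t$ is sorted into non-dominated layers, and $P_{t+1}$ is filled layer by layer. NSGA-II decides in the critical layer by crowding distance [2]. Until we cover the front, this decision may depend arbitrarily on the past.

We write $P_t[f]$ and $Q_t[f]$ for averages, and $\mathrm{Var}_t$ for the variance over $P_t$. The symbols $\mathrm E_x$ and $\mathrm E_{x,y}$ denote averages over independent uniform members of $P_t$. Let $\nu_t$ be the distribution of one offspring $u$ together with its parents, given the past, and let $\hat f=(f(x)+f(y))/2$.

**Runtime:** One generation costs $\mu$ evaluations. Throughout, $p\in(0,1)$ and $c_0\ge2$ are constants, $\sqrt n\le\mu\le n^{c_0}$, and $n$ is sufficiently large. Hidden constants do not depend on $\ell$.

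By *whp* we mean with probability $1-O(n^{-2})$, simultaneously for all generations $t\le n$. For polynomially many sets $\mathcal S$ determined by the past, Chernoff bounds give whp
$$\tfrac12\nu_t[\mathcal S]-O(\ln^2 n/\mu)\le Q_t[\mathcal S]\le2\nu_t[\mathcal S]+O(\ln^2n/\mu).\tag{1}$$
This extends to nested families of sets by rounding probabilities to multiples of $1/\mu$. It also holds for $P_0$ and the uniform distribution.

**Problem class:** In our notation, the problem reads as follows.

**Definition 1** (Opris [1]). *For $\ell\in\{1,3,\dots,n/2+1\}$ let $\beta(k)=k/2+(\ell-1)(m-k)/n$. Call $x$ feasible if $|d(x)|\le\beta(k(x))$. For feasible $x$,*
$$\mathrm{CLIMB}_\ell(x)=n|x^1|_1\cdot(1,1)+(|x^2|_1,|x^2|_0).$$
*Otherwise $\mathrm{CLIMB}_\ell(x)=(0,0)$. Both objectives are maximized.*

The slope of $\beta$ lies in $[0,1/2]$, and $\beta(k)\ge k/2$. Feasible points dominate infeasible ones, and feasible points with equal $k$ form one layer. The Pareto-optimal points are the feasible points with $k=0$.

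Hence, if $P_0$ is feasible, $P_t$ consists of $\mu$ points with smallest $k$ among the feasible points created so far. In that case $\theta_t=\max_{x\in P_t}k(x)$ never increases.

**Key structural lemma:** The next lemma excludes outliers for any score that is averaged by crossover and decays over time. We use it three times.

**Lemma 2.** *Let $\gamma\in(0,1]$ be a constant and $\alpha=1/200$. There are constants $\eta\in(0,1/3)$ and $C_0$ with the following property. Let $Y_t:\{0,1\}^n\to\mathbb R$ be determined by the run up to $P_t$. Call generation $t$ good if:*

*(a) given any parents, $Y_t(u)\le\hat Y_t+\xi+n^{-1/5}F$, where $\xi=0$ without crossover and $\Pr(\xi\ge j)\le3e^{-j^2}$ for $j\ge0$;*

*(b) $P_t[Y_t>0]\le\eta$;*

*(c) $Y_{t+1}\le Y_t-\gamma$ on $P_{t+1}$.*

*Suppose that whp $Y_0\le Y$ on $P_0$, where $Y$ is a fixed function with $\Pr(Y(x)\ge j)\le3e^{-j^2}$ for uniform $x$. Then whp, whenever generations $0,\dots,t-1$ are good,*
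$$\max_{P_t}Y_t\le C_0L\qquad\text{and}\qquad P_t[Y_t>j]\le C_0e^{-\alpha j^2}+n^{-1/3}\quad\text{for all }j\ge0 .$$

*Proof.* Choose $j_1=O(L)$ so large that $e^{-\alpha j_1^2}\le1/\mu$ and that whp $Y\le j_1$ on $P_0$ and $\xi\le j_1$ for all offspring. Whp, $n^{-1/5}F\le\gamma/2$ for all offspring. Let $j^*=43j_1$, choose $A$ with $e^{-A\gamma/2}\le1/10$, and put
$$U(j)=e^{-\alpha j^2}+\frac{\ln^3n}{\mu}\,e^{A(j^*-j)} .$$
Let $j_0$ be a large constant and $\eta=e^{-\alpha j_0^2}$. We show by induction that $\max_{P_t}Y_t\le j^*$ and that $P_t[Y_t>j]\le U(j)$ for $j\ge j_0$. For $t=0$ this follows from (1). In a good generation, (b) extends the second bound to all $j\ge0$.

Let $j_0\le j<j^*$ and $j'=j+\gamma/2$. By (c), a member of $P_{t+1}$ with $Y_{t+1}>j$ has $Y_t>j+\gamma$. By (a), one of four cases holds:

- it belongs to $P_t$;
- it has a parent with $Y_t>j'$;
- it has $\xi\ge j/10$;
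- it is a crossover offspring of two parents with $Y_t>0.8j$.

So (1) gives
$$P_{t+1}[Y_{t+1}>j]\le5U(j')+2U(0.8j)^2+6e^{-j^2/100}+O(\ln^2n/\mu).$$
For large $j_0$, the first term is at most $U(j)/2$, and so is the sum of the others.

It remains to bound the maximum. Call a generation exceptional if some crossover uses two parents with $Y_t>j_1$. While the induction hypothesis holds, this has conditional probability at most $\mu U(j_1)^2\le n^{-1/3}$. Thus whp any $\lceil\ln n\rceil$ consecutive such generations include at most 40 exceptional ones.

The quantity $\max\{0,\max_{P_t}Y_t-3j_1\}$ grows by at most $j_1$ in an exceptional generation. In any other generation it falls by at least $\gamma/2$ or reaches zero. As $j_1=o(\ln n)$, it returns to zero within $\lceil\ln n\rceil$ generations. So it never exceeds $40j_1$. ∎

## 3 Runtime Analysis of NSGA-II With Crossover on $\mathrm{CLIMB}_\ell$

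We first describe the distribution of $k$, assuming that the population is diverse. Most of the section then shows that this assumption stays true.

Call generation $t$ *sound* if $P_t$ is feasible, $\theta_t\ge\sqrt n$, all but a fraction $n^{-1/4}$ of the pairs in $P_t$ have $H\ge\theta_t/4$, and $\nu_t[\text{infeasible}]\le1/L$.

**Lemma 3.** *There are a constant $\gamma\in(0,1]$, a number $T=O(\sqrt n)$, and numbers $\omega_t$ determined by the run up to $P_t$ with the following property. Call $a_t(x)=\omega_t-\sqrt{k(x)}$ the height of $x$. Whp, for every $t\ge1$ such that generations $0,\dots,t-1$ are sound:*

*(i) $t\le T$, $\ \omega_{t-1}-O(1)\le\omega_t\le\omega_{t-1}-\gamma$, and $\omega_t\le\sqrt{\theta_t}\le\omega_t+O(1)$;*

*(ii) $a_t$ satisfies the conclusions of Lemma 2, and so does $a_0$;*

*(iii) for any fixed constant $a$, $\ \Omega(\mu)$ members of $P_t$ have height at least $a$;*

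*(iv) at most $e^{O(L)}\mu n^{-1/4}$ members of $R_{t-1}$ have $k=\theta_t$.*

In particular, $k=\theta_t-O(L\sqrt{\theta_t})$ on $P_t$. Whp this also holds for $t=0$.

*Proof.* Let generation $t$ be sound and let $a$ be a constant. By the central limit theorem, a crossover offspring of parents with $H\ge\theta_t/4$ has $k\le\theta_t-2a\sqrt{\theta_t}$ with probability $\Omega(1)$. By (1), generation $t$ creates $\Omega(\mu)$ feasible offspring with $\sqrt k\le\sqrt{\theta_t}-a$. For $a=1$, there are $\mu$ such offspring after $O(1)$ generations. So for some constant $\gamma$, as long as the generations are sound,
$$\sqrt{\theta_{t+j}}\le\sqrt{\theta_t}-\gamma j+1 .\tag{2}$$
This gives $T$.

Take $\eta$ from Lemma 2. Let $\sigma_t$ be the $\lceil\eta\mu\rceil$-th smallest value of $\sqrt k$ in $P_t$, and set
$$\omega_t=\min_{i\le t}\big(\sigma_i-\gamma(t-i)\big).$$
Whp $\sqrt{m/2}-O(1)\le\sigma_0\le\sqrt{m/2}$. We prove (i) and (ii) together by induction.

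The scores $a_t$ satisfy (b) and (c) by definition. For (a), let $u'$ be the offspring before mutation and let $\xi=\max\{0,\hat k-k(u')\}/\sqrt{\hat k}$. Concavity of the square root gives $a_t(u)\le\hat a_t+\xi+F/\sqrt{\hat k}$. Here $\hat k\ge\sqrt n/2$ by induction. Since $H\le2\hat k$, Hoeffding's inequality gives $\Pr(\xi\ge j)\le e^{-j^2}$. The initial condition holds with $Y=\sqrt{m/2}-\sqrt k$. So Lemma 2 yields (ii).

By (ii), (a) and (1), fewer than $\eta\mu$ members of $R_{t-1}$ have $a_{t-1}$ above a suitable constant. Hence $\omega_t\ge\omega_{t-1}-O(1)$. Clearly $\omega_t\le\sigma_t\le\sqrt{\theta_t}$.

From generation $i$ on, the points with $\sqrt k\le\sigma_i$ produce $\Omega(\mu)$ exact copies per generation until $\sqrt\theta\le\sigma_i$. So $\sqrt{\theta_{i+j_2}}\le\sigma_i$ for a constant $j_2$. For $t>j_2$, (2) now gives $\omega_{t-j_2}\ge\sqrt{\theta_t}-1$, and thus $\omega_t\ge\sqrt{\theta_t}-O(1)$. For $1\le t\le j_2$, note that whp more than half of $R_0$ has $k\le m/2+O(\sqrt n)$. Hence $\sqrt{\theta_t}\le\sqrt{\theta_1}\le\omega_0+O(1)$. This proves (i).

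For (iii), use the $\Omega(\mu)$ offspring of generation $t-1$ from the first paragraph, with a larger constant. For $t=1$, use $\Omega(\mu)$ sufficiently high members of $P_0$ instead. Either all of these survive, or every survivor is at least as high as one of them.

For (iv), note that the probabilities of mutating from $k=v'$ to $k=v$, summed over $v'$, are at most $1+2\mathrm E[F]=3$. So in a sound generation $i$, a crossover offspring has $k=v$ with probability $O(n^{-1/4})$. Let $c_i(v)$ count the members of $P_i$ with $k=v$. By (1), the corresponding count in $R_i$ is at most
$$7\max_{|v'-v|\le\ln^2n}c_i(v')+O(\mu n^{-1/4}).$$
Start at $v=\theta_t$ and iterate this bound $j$ times backwards. The levels reached have height at least $\gamma j-O(1)$, so they are empty for some $j=O(L)$. If we reach $P_0$ first, we use $c_0(v)=O(\mu n^{-1/4})$. ∎

**Regular generations:** Let $K=e^{C_1L}$ for a constant $C_1\ge4$. We take $C_1$ so large that $K$ exceeds the factor $e^{O(L)}$ in Lemma 3(iv) and one such factor in Lemma 5. Neither factor depends on $C_1$. From now on, $\mu\ge K^{50}\sqrt n$ and
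$$\varepsilon=K^{-5},\quad\delta=K^{17}/\sqrt n,\quad b=2\lceil K^{36}\sqrt n/2\rceil,\quad s=L^{1/10}\sqrt n,\quad\Gamma=L^2\sqrt n .$$
Put $q_t=P_t[z]$, $\ \bar d_t=P_t[d]$, $\ h_t=\mathrm E_{x,y}H(x,y)$, and $\Delta_t(x)=\langle z(x)-q_t,q_t\rangle/\theta_t$.

Generation $t$ is *regular* if it is sound, $\theta_t\ge4b$, and the following hold.

- **(R1)** $\mathrm{Var}_t(\langle w,z\rangle)\le\delta\theta_t$ for every unit vector $w$.
- **(R2)** $|\Delta_t|\le K^{-5}$ on $P_t$.
- **(R3)** The frequency of zeros exceeds $0.6$ at fewer than $b$ positions of the first half. It lies outside $[0.4,0.6]$ at fewer than $2b$ positions of the second half.
- **(R4)** $\mathrm{Var}_t(d)\le s^2$, and $|d-\bar d_t|\le L^{3/2}\sqrt n$ on $P_t$.
- **(R5)** $|\bar d_t|\le\min\{n^{4/5},\ \beta(\theta_t)-L^{4/5}\sqrt n\}$.
- **(R6)** $\nu_t[\text{infeasible}]\le K^{-7}$.

We record some consequences, assuming the bound on $k$ stated after Lemma 3. We have $\|q_t\|^2\le\theta_t$, and $\|z(x)-q_t\|^2\le2\theta_t$ whenever $k(x)\le\theta_t$. With $z^\circ=z-q_t$ and $k^\circ=k-P_t[k]$,
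$$H(x,y)-h_t=k^\circ(x)+k^\circ(y)-2\theta_t\big(\Delta_t(x)+\Delta_t(y)\big)-2\langle z^\circ(x),z^\circ(y)\rangle .$$
So (R1) implies $P_t[\Delta_t^2]\le\delta$ and, for every $x\in P_t$,
$$\mathrm E_y(H(x,y)-h_t)^2=O\big(\theta_t^2(\delta+\Delta_t(x)^2)\big).\tag{3}$$
Since $h_t=2\sum_iq_{t,i}(1-q_{t,i})$, (R3) and $\theta_t\ge4b$ imply
$$\theta_t/2\le0.8(P_t[k]-b)\le h_t\le2\theta_t .\tag{4}$$
Finally, given (R4), all but an $n^{-\omega(1)}$ fraction of the offspring distribution satisfies
$$|d(u)-\bar d_t|\le\Gamma\qquad\text{and}\qquad k(u)\ge\theta_t-L^2\sqrt{\theta_t}.\tag{5}$$
So whp (5) holds for all offspring of regular generations.

**Sampling errors:** We will track statistics $g$ through functions $\varphi(g-c)$, where $c$ is a center. Put $S=K^6\sqrt b$, $\ r=1+1/\ln n$, $\ J=\lceil L\rceil$, and
$$\varphi_*(y)=(S^J+|y|^J)^{r/J}-S^r .$$
This function is even and convex. It is convex as a function of $|y|^r$ and concave as a function of $|y|^J$. Hence
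$$\lambda^r\varphi_*(y)\le\varphi_*(\lambda y)\le\lambda^J\varphi_*(y)\qquad(\lambda\ge1).\tag{6}$$
It also satisfies $\varphi_*(y)\le\min\{|y|^r,\,S^r(|y|/S)^J\}$, and $\varphi_*(y)\ge|y|/2$ for $|y|\ge2S$. So it essentially measures the part of a deviation that exceeds $S$. We use three cases.

- **Case A:** $g=\langle w,z\rangle$ with $\|w\|=1$, $\ \varphi(y)=y^2$, and $|c-P_t[g]|\le\sqrt{2\theta_t}$.
- **Case B:** $g=d$, $\ \varphi(y)=y^2$, and $|c-\bar d_t|\le\Gamma$.
- **Case C:** $g$ counts the zeros in a set of $b$ positions within one half, or the ones in a set of $b$ positions of the second half. Here $\varphi=\varphi_*$ and $c\in\{0,\dots,b\}$.

In Cases A and B, (6) holds for $\varphi$ with both exponents equal to 2.

Let $D_t$ be the supremum of $0$ and of $Q_t[f]-(1+\varepsilon)\nu_t[f]$ over the functions $f=1_{k\le v}\,\varphi(g-c)$. Here $v\le\theta_t$ in Case A, and $v\le m$ otherwise.

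In Case C, let $\mathrm{clip}(y)=\max\{-2S,\min\{2S,y\}\}$. Define $D_t'$ like $D_t$, with $n^{-1/4}$ in place of $\varepsilon$ and with $f=1_{k\le v}\,(\mathrm{clip}(g-c)+2S)/(4S)$. In this case we also allow $t=-1$, where $Q_{-1}=P_0$ and $\nu_{-1}$ is uniform.

**Lemma 4.** *Whp generation $0$ is regular, with $\mathrm{Var}_0(g)\le K\theta_0/\sqrt n$ in Case A, $\ P_0[d^2]=O(n)$, and $|\Delta_0|\le n^{-1/5}$ on $P_0$. Moreover, whp the following hold for all $g$.*

*(A) In Case A, $D_t\le K^{11}\theta_t/\sqrt n$ in every regular generation.*

*(B) In every regular generation, $(Q_t-\nu_t)[1_{k\le v}(d-\bar d_t)^j]=O(\Gamma^j\ln n/\sqrt\mu)$ in absolute value, for all $v$ and $j=0,1,2$. In particular, $KD_t\le n$ in Case B.*

*(C) In Case C, $\sum_{t=-1}^TD_t\le K^6b^2/\mu$ and $\sum_{t=-1}^TD_t'\le n^{1/4}$.*

*Proof.* (A) We use the matrix Chernoff bound [16] in the following form. Let independent positive semidefinite $N\times N$ matrices have norm at most $\kappa$, and let the sum of their expectations be at most $I$. Then, for $0<\varepsilon\le1$, their sum has norm at most $1+\varepsilon$ except with probability $Ne^{-\varepsilon^2/(3\kappa)}$.

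For $v\le\theta_t$, let $V=1_{k\le v}\,(z-q_t,\sqrt{\theta_t})\in\mathbb R^{m+1}$, so that $\|V\|^2\le3\theta_t$. Let
$$\Sigma=\nu_t[VV^\top]+\frac{\theta_t\ln^2n}{\varepsilon^2\mu}\,I .$$
Apply the bound to the matrices $\Sigma^{-1/2}VV^\top\Sigma^{-1/2}/\mu$ of the offspring. Whp $Q_t[VV^\top]\preceq(1+\varepsilon)\Sigma$ for all $v$. Now evaluate both sides at the vector $(w,(P_t[g]-c)/\sqrt{\theta_t})$, whose squared norm is at most 3.

(B) This is Hoeffding's inequality, after truncation by (5).

(C) For $f$ with values in $[0,1]$ and $0<\varepsilon\le1$,
$$\mathrm E\big[e^{\varepsilon\mu Q_t[f]}\mid\text{past}\big]\le e^{\varepsilon(1+\varepsilon)\mu\nu_t[f]} .$$
For fixed $g$ there are at most $n^2$ functions $f$, with values in $[0,3b]$. So $e^{\varepsilon\mu D_t/(3b)}$ has conditional expectation at most $1+n^2$. Multiply over $t$, apply Markov's inequality, and take a union bound over the at most $n^b$ choices of $g$. As $T\le b$, whp $\sum_tD_t\le3b\cdot b\ln^2n/(\varepsilon\mu)$. In the same way, $\sum_tD'_t\le n^{1/4}b\ln^2n/\mu$.

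For generation $0$, let $\mathbf 1$ be the all-ones vector. The argument for (A), with $\varepsilon=1$, gives $P_0[\langle w,z-\mathbf 1/2\rangle^2]=O(\sqrt n\ln^2n)$ for all unit $w$. This bounds $\mathrm{Var}_0(g)$ and $\|q_0-\mathbf 1/2\|^2$. It also bounds $\Delta_0$, because $\theta_0\Delta_0=\langle z^\circ,q_0-\mathbf 1/2\rangle+k^\circ/2$. The other conditions follow from Chernoff bounds. ∎

**Weights:** Fix a run in which all our whp events hold, including those from the applications of Lemma 2 below. Fix $\tau\ge1$ such that generations $0,\dots,\tau-1$ are regular and $\theta_\tau\ge4b$. Our aim is to show that generation $\tau$ is regular.

The argument is now deterministic. In particular, $\nu_t[\cdot]$ is integration against a fixed measure, even when the integrand depends on later generations.

We define functions $\rho_t$ on $\{0,\dots,m\}$ backwards in time, for $t=\tau,\dots,1$. We extend them to real arguments by rounding up, with value $\rho_t(0)$ below $0$ and value $0$ above $m$. Let $\rho_\tau=1_{[0,\theta_\tau]}$.

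Given $\rho_{t+1}$, let $\rho^{\rm mut}_{t+1}(v)$ be its expected value after mutating a point with $k=v$. Let $G_t$ be normal with mean $0$ and variance $h_t/4$, and put
$$\Psi_t(v,v')=\mathrm E\,\rho_{t+1}\big((v+v')/2+G_t\big),$$
$$\tilde\rho_t(v)=\rho_{t+1}(v)+(1-p)\rho^{\rm mut}_{t+1}(v)+p\,\mathrm E_y\Psi_t(v,k(y)).$$
The three terms account for survival, mutation and crossover. With $Z_t=P_t[\tilde\rho_t(k)]$ and $v_t=\min_{P_t}k$, set
$$\rho_t(v)=\tilde\rho_t(\max\{v,v_t\})/Z_t\quad\text{for }v\le\theta_t,\qquad\rho_t(v)=0\quad\text{for }v>\theta_t .$$

Mutation is stochastically monotone in $k$, so every $\rho_t$ is non-increasing. Hence $\rho_{t+1}$ is a nonnegative combination of thresholds $1_{k\le v}$ with $v\le\theta_{t+1}$, and the coefficients sum to $\max\rho_{t+1}$. This is why Lemma 4 applies although the weights depend on the future.

We regard weights as functions of search points through $k$. Let $\langle f\rangle_t=P_t[\rho_tf]$, so that $\langle1\rangle_t=1$. When we consider generation $t$, we write $\rho$ for $\rho_{t+1}$. The weight lost in selection is described by
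$$\Lambda_t[f]=\frac1\mu\sum_{u\in R_t\setminus P_{t+1}}\rho(u)f(u).$$
Only infeasible offspring and points with $k=\theta_{t+1}$ contribute. Let $\pi_t$ be the part of $\Lambda_t[1]$ due to infeasible offspring.

Let $\chi_t(x,y)$ be the largest difference, over thresholds $v$, between $\Pr(k(u)\le v)$ for a crossover offspring $u$ of $x,y$ and $\Pr(\hat k+G_t\le v)$. We claim that
$$\chi_t(x,y)=O\big(|H(x,y)-h_t|/h_t+h_t^{-1/2}\big).$$
This is trivial if $|H-h_t|>h_t/2$. Otherwise, apply the Berry–Esseen theorem and compare two normal distributions. Mutation adds $O(h_t^{-1/2})$, since $F$ is independent of the crossover and point probabilities are $O(h_t^{-1/2})$. By (3), (4) and (R2), for $t<\tau$,
$$\mathrm E_{x,y}\chi_t=O(\sqrt\delta),\qquad\max_{x\in P_t}\mathrm E_y\chi_t(x,y)=O(K^{-5}).\tag{7}$$

**Lemma 5.** *For $1\le t\le\tau$, we have $\Omega(1)\le\rho_t\le K$ on $[0,\theta_t]$, and $P_t[\rho_t^N]=O(1)$ for each constant $N$. For $1\le t<\tau$, we have $\Psi_t=\Omega(1)$ on pairs from $P_t$, and*
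$$|Z_t-1|\le K^{-4},\qquad\pi_t\le3K^{-6},\qquad\Lambda_t[1]\le\pi_t+K^2n^{-1/4}.$$
*Moreover, every function $f$ satisfies*
$$P_t[\rho f]+\nu_t[\rho\hat f]=Z_t\langle f\rangle_t+\mathrm{Err}_t[f],\qquad|\mathrm{Err}_t[f]|\le K\,\mathrm E_{x,y}\big[\chi_t(x,y)|f(x)|\big],\tag{8}$$
$$\langle f\rangle_{t+1}=Z_t\langle f\rangle_t-\Lambda_t[f]+(Q_t-\nu_t)[\rho f]+\nu_t[\rho(f-\hat f)]+\mathrm{Err}_t[f].\tag{9}$$

*Proof.* We use backward induction. We also prove that
$$\rho_t(v)\le W(\omega_t-\sqrt v),\qquad\text{where }W(a)=C_2e^{A\max\{a,0\}} .$$
Here $A$ is a constant with $3e^{-A\gamma}\le1/4$, and $C_2\ge1$ is chosen below, independently of $C_1$. As $\rho_t$ is constant below $v_t$, Lemma 3(ii) then gives $\rho_t\le e^{O(L)}\le K$ and the moment bounds. The case $t=\tau$ is clear.

Let $t<\tau$. The expected weight of a crossover offspring of $x,y$ differs from $\Psi_t(k(x),k(y))$ by at most $K\chi_t(x,y)$. By symmetry in $x$ and $y$, this gives (8). Summing $\rho f$ over $R_t$ in two ways gives
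$$\langle f\rangle_{t+1}+\Lambda_t[f]=P_t[\rho f]+Q_t[\rho f],$$
and hence (9). The bounds on $\pi_t$ and $\Lambda_t[1]$ follow from (R6), (1) and Lemma 3(iv). Taking $f=1$ in (9), Lemma 4(B) and (7) give the bound on $Z_t$.

Let $v_t\le v\le\theta_t$ have height $a=\omega_t-\sqrt v\ge1$. The frame $\omega$ moves by at least $\gamma$. So the first two terms of $\tilde\rho_t(v)$ sum to at most $3e^{-A\gamma}W(a)$.

In the third term, the height is at most $(a+a_t(y))/2+|G_t|/\sqrt{\theta_t/2}$, by concavity as in Lemma 3. By (4) and Lemma 3(ii), this term is $O(C_2e^{Aa/2})$. So there is a constant $a_2\ge1$, independent of $C_2$, such that $\tilde\rho_t(v)\le W(a)/2$ for $a>a_2$. Since $Z_t\ge1/2$, the claim follows for these heights.

For $a\le a_2$, Lemma 3(iii) provides $\Omega(\mu)$ members of $P_t$ whose weight is at least $\rho_t(v)$. The average weight is one, so $\rho_t(v)=O(1)$. This determines $C_2$.

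Finally, by Lemma 3(ii), the members of $P_{t+1}$ above some constant height $a_3$ contribute at most $1/2$ to the average weight. By monotonicity, $\rho_{t+1}\ge1/2$ at all heights above $a_3$. By Lemma 3(i) and (4), $\hat k+G_t$ reaches these heights with probability $\Omega(1)$ for any two parents. So $\Psi_t=\Omega(1)$, and $\rho_t=\Omega(1)$ on $[0,\theta_t]$. ∎

Every pair of parents thus has an offspring of substantial expected weight. Since crossover averages, this makes the weighted spread of $g$ contract. In each of the three cases, let
$$\Phi_t=\mathrm E_{x,y}\big[\rho_t(x)\rho_t(y)\varphi(g(x)-g(y))\big],$$
and let $\Phi_t^\circ$ be the same average without weights.

**Lemma 6.** *Let $1\le t<\tau$. Put $N_t=K^{11}$ in Case A, $N_t=n$ in Case B, and $N_t=1/n$ in Case C. Put $\gamma_\varphi=1$ in Cases A and B, and $\gamma_\varphi=1/K$ in Case C. Then*
$$\Phi_{t+1}\le(1+O(K^{-4}))\Phi_t-\Omega(\gamma_\varphi)\Phi_t^\circ+O(N_t+KD_t).\tag{10}$$
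*In particular, $\Phi_{t+1}\le(1-K^{-4})\Phi_t+O(N_t+KD_t)$.*

*Proof.* Fix a center $c$. Let $f=\varphi(g-c)$ and $\zeta=g(u)-\hat g$. We first show that
$$\nu_t[\rho f]\le(1+K^{-4})\,\nu_t[\rho\,\varphi(\hat g-c)]+O(N_t).\tag{11}$$
By convexity and (6),
$$\varphi(y+\zeta)\le(1+K^{-4})\varphi(y)+\varphi(\zeta/\varepsilon).\tag{12}$$
In Case A, $\nu_t[\zeta^2]\le1$, which gives (11). In Case C, $|\zeta|\le\sqrt b\ln n$ except with probability $n^{-\omega(1)}$. So $\nu_t[\varphi_*(\zeta/\varepsilon)]\le n^{-2}$, and (11) follows again.

In Case B, given the parents, $\zeta$ is independent of $k(u)$. Its mean is $O(1)$ and its second moment is $O(n)$. Also $\nu_t[\rho]=O(1)$, by (8) with $f=1$. Expanding the square gives (11).

Define the gap in Jensen's inequality by
$$\mathrm{gap}_c(x,y)=\hat f-\varphi(\hat g-c)\in[0,\hat f].$$
Since $f\ge0$,
$$\langle f\rangle_{t+1}\le P_t[\rho f]+(1+\varepsilon)\nu_t[\rho f]+KD_t .$$
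Insert (11), and write $\varphi(\hat g-c)=\hat f-\mathrm{gap}_c$. A crossover offspring of $x,y$ has expected weight at least $\Omega(1)-K\chi_t(x,y)$. By (7), all terms involving $\chi_t$ are $O(K^{-4})P_t[f]=O(K^{-4})\langle f\rangle_t$. So (8) yields
$$\langle f\rangle_{t+1}\le(1+O(K^{-4}))\langle f\rangle_t-\Omega(1)\,\mathrm E_{x,y}\mathrm{gap}_c(x,y)+O(N_t+KD_t).\tag{13}$$

Apply (13) to the two arguments of $\Phi_{t+1}$ in turn. First use the centers $g(x')$ with $x'\in P_{t+1}$ and drop the gap. Then use the centers $g(x')$ with $x'\in P_t$. As $\rho_t=\Omega(1)$, the second step gains a constant times the average of $\mathrm{gap}_{g(x')}(x,y)$ over three uniform members of $P_t$.

Suppose that $c$ lies between $g(x)$ and $g(y)$, and say $|g(x)-c|\ge|g(y)-c|$. Then (6) gives
$$\mathrm{gap}_c(x,y)\ge(1/2-2^{-r})\,\varphi(g(x)-c)\ge(1/2-2^{-r})\,2^{-J}\varphi(g(x)-g(y)),$$
with $r=J=2$ in Cases A and B. In every triple, one member has the middle value. By symmetry, the average gap is therefore $\Omega(\gamma_\varphi)\Phi_t^\circ$. This proves (10). The last claim follows from $\Phi_t\le K^2\Phi_t^\circ$. ∎

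We now verify the conditions of regularity at time $\tau$. Recall that $\rho_\tau=1$ on $P_\tau$. We will also use a crude bound for one generation. In Cases A and B, for $0\le t<\tau$, the definition of $D_t$ gives
$$P_{t+1}\big[(g-P_t[g])^2\big]=O\big(\mathrm{Var}_t(g)+\nu_t[\zeta^2]+D_t\big).\tag{14}$$

**Lemma 7.** *Conditions (R1), (R2) and (R4) hold at time $\tau$. Moreover, $P_\tau[\,|d-\bar d_\tau|\ge L^{4/5}\sqrt n/4\,]\le K^{-8}$.*

*Proof.* In Case A, (14) and Lemma 4 give $\Phi_1=O(K^{12}\theta_1/\sqrt n)$. Lemma 6 gives
$$\Phi_{t+1}\le(1-K^{-4})\Phi_t+O(K^{12}\theta_t/\sqrt n).$$
By Lemma 3(i), $\theta_{\tau-j}=O(\theta_\tau+j^2)$ for $j<\tau$. Summing the recursion gives $2\mathrm{Var}_\tau(g)=\Phi_\tau=O(K^{16}\theta_\tau/\sqrt n)$. This proves (R1).

In Case B, let $1\le t<\tau$. The moment bounds of Lemma 5 show that the members with $\rho_t>L^{1/20}$ have total weight $O(L^{-5})$. With (R4) this gives
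$$\Phi_t\le L^{1/10}\Phi_t^\circ+n .$$
So (10) becomes $\Phi_{t+1}\le(1-\Omega(L^{-1/10}))\Phi_t+O(n)$. By (14), $\Phi_1^\circ=O(n)$. Hence $\Phi_\tau=O(L^{1/10}n)$ and $\mathrm{Var}_\tau(d)\le s^2$.

For the remaining claims we apply Lemma 2, with $\gamma/4$ in place of $\gamma$, to the two scores
$$\tfrac12\big(a_t+K^6|\Delta_t|\big)-C_4\qquad\text{and}\qquad\tfrac12\big(a_t+|d-\bar d_t|/(C_3s)\big)-C_4 .$$
Here $C_3$ and $C_4$ are large constants. We check that every generation $t<\tau$ is good.

Condition (a) holds for $a_t$. It holds for the other summands by convexity of the absolute value and Hoeffding's inequality. Condition (b) follows from Lemma 3(ii) and Chebyshev's inequality.

For (c), (14) gives $\|q_{t+1}-q_t\|^2=O(\delta\theta_t)$ and $|\bar d_{t+1}-\bar d_t|=O(s)$. Also $\theta_t-\theta_{t+1}=O(L\sqrt{\theta_t})$. Hence $\Delta_{t+1}-\Delta_t=O(\sqrt\delta)$ in absolute value on $P_{t+1}$. For large $C_3$, both added summands therefore change by at most $\gamma/2$, while $a_t$ falls by at least $\gamma$.

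By Lemma 4, both initial scores are at most $\frac12(\sqrt{m/2}-\sqrt k+|d|/\sqrt n)$, which has the required tail.

Since $a_\tau\ge-O(1)$ on $P_\tau$, Lemma 2 gives $|\Delta_\tau|=O(LK^{-6})$ and $|d-\bar d_\tau|=O(Ls)$. It also bounds the fraction in the statement by $e^{-\Omega(L^{7/5})}+n^{-1/3}\le K^{-8}$. ∎

Our estimates allow the mean of $d$ to move by about $n^{3/4}$, so the population may meet the boundary of the feasible band. The next lemma shows that it is then pushed back while losing few offspring.

**Lemma 8.** *Conditions (R5) and (R6) hold at time $\tau$, and $\sum_{1\le t<\tau}\pi_t=O(K^{10}n^{1/4})$.*

*Proof.* Let $M_t=\langle d\rangle_t$, so that $M_\tau=\bar d_\tau$. By Cauchy–Schwarz and Lemma 5, $|M_t-\bar d_t|=O(s)$. By (14), $|M_1|=O(s)$.

Apply (9) to $f=d-M_t$, for which $\langle f\rangle_t=0$ and $|f|\le2\Gamma$ on $R_t$. The lost feasible points contribute $O(K^2n^{-1/4}\Gamma)$. The sampling term is bounded by Lemma 4(B), and the error term by (7). The term $\nu_t[\rho(f-\hat f)]$ is $O(1)$, as in the proof of (11). Therefore
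$$\Big|M_{t+1}-M_t+\frac1\mu\sum_{u\in Q_t\text{ infeasible}}\rho(u)(d(u)-M_t)\Big|\le K^{10}n^{1/4}.\tag{15}$$

If $\theta_t>n^{9/10}$, then (R5) and (5) show that no offspring is infeasible. Otherwise, they show that an infeasible offspring satisfies
$$|d(u)|>\beta(\theta_t)-\sqrt n\ge|\bar d_t|+(L^{4/5}-1)\sqrt n\ge|M_t|+\sqrt n .\tag{16}$$
As $\beta(\theta_t)\ge2b$ is much larger than $\Gamma$, the numbers $d(u)$ and $M_t$ then have the same sign. The subtracted term in (15) is too small to change the sign of $M_t$. So in both cases
$$|M_{t+1}|\le|M_t|-\pi_t\sqrt n+K^{10}n^{1/4}.\tag{17}$$
Summing over $t$ proves the bound on $\sum_t\pi_t$. It also shows that $|M_t|=O(K^{10}n^{3/4})\le n^{4/5}$ for all $t\le\tau$.

Consider the margin $X_t=\beta(\theta_t)-|M_t|$. We have $X_1=\Omega(n)$. By (15) and Lemma 3(i), the margin changes by $O(\sqrt n)$ per generation. Suppose that $t+1\le\tau$ is the first time with $X_{t+1}<L^{4/5}\sqrt n$. Then $X_t\le2L^{4/5}\sqrt n$, and so $\theta_t\le2\beta(\theta_t)\le n^{3/4+o(1)}$. Assume $M_t>0$; the other sign is symmetric.

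By (R3), every member of $P_t$ has average Hamming distance at least $0.19n$ to $P_t$ in the second half. So at least a quarter of the pairs have distance at least $n/20$ there. By Chebyshev's inequality and soundness, at least a fifth of the pairs also satisfy $\hat d\ge\bar d_t-10s$ and $H\ge\theta_t/4$.

Consider a crossover offspring of such a pair, without mutation. It has $k\le\theta_{t+1}$ with probability $\Omega(1)$, since $\theta_{t+1}\ge\theta_t-O(\sqrt{\theta_t})$. Independently, it has $d>\beta(\theta_t)$ with probability $e^{-O(L^{8/5})}=n^{-o(1)}$. This is the standard lower bound for a binomial tail at distance $O(L^{4/5}\sqrt n)$ from the mean.

An offspring with both properties is infeasible and has weight $\Omega(1)$. By (1), $\pi_t\ge n^{-o(1)}$. So by (17), $|M_t|$ falls by at least $n^{1/2-o(1)}$. Meanwhile $\beta(\theta_t)$ falls by only $O(\sqrt{\theta_t})\le n^{3/8+o(1)}$. Hence $X_{t+1}>X_t$, a contradiction. This proves (R5).

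As in (16), an infeasible offspring of generation $\tau$ must violate (5) or satisfy $|d(u)-\bar d_\tau|\ge L^{4/5}\sqrt n/2$. In the latter case, either a parent deviates from $\bar d_\tau$ by at least half of this amount, or $|d(u)-\hat d|$ is at least half of it. Lemma 7 and Hoeffding's inequality give (R6). ∎

It remains to show that correct bits do not become rare. Here the monotonicity of the weights gives the main term the right sign.

**Lemma 9.** *Condition (R3) holds at time $\tau$, and generation $\tau$ is regular.*

*Proof.* Take any $g$ from Case C. We show that $P_\tau[g]\le b/2+o(b)$, uniformly in $g$. This implies (R3), since $b$ positions with frequency above $0.6$ would give $P_\tau[g]>0.6b$.

Under the uniform distribution, $\varphi_*(g-b/2)$ has mean at most $n^{-2}$. Using $D_{-1}$, $D_0$ and (12), we obtain
$$P_1[\varphi_*(g-b/2)]=O(K^6b^2/\mu+1/n).$$
Since $|y|\le2S+2\varphi_*(y)$, it follows that $\langle g\rangle_1\le b/2+o(b)$. By convexity and (6), $\Phi_1\le2^JK\,P_1[\varphi_*(g-b/2)]$. Summing the recursion of Lemma 6 and using Lemma 4(C) gives
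$$\sum_{1\le t<\tau}(\Phi_t+D_t)=O(K^{12}b^2/\mu)+o(1/K).\tag{18}$$

Apply (9) to $f=g-\langle g\rangle_t$. We first claim that
$$\nu_t[\rho(f-\hat f)]\le Kb/n .$$
Fix the parents, and let $u'$ be the offspring before mutation. Its bits are independent, and $\mathrm E[g(u')]=\hat g$. For positions in the first half, $g(u')$ increases with $z(u')$, while $\rho^{\rm mut}_{t+1}(k(u'))$ decreases. Their covariance is nonpositive by Harris's inequality [17]. For positions in the second half, the two are independent. Mutation flips $b/n$ of the positions in expectation, which proves the claim.

For the other terms, split $f=f_1+f_2$, where
$$f_1(u)=\mathrm E_y\big[\rho_t(y)\,\mathrm{clip}(g(u)-g(y))\big].$$
Then $|f_1|\le2S$ and $|f_2|\le2\psi$, where $\psi(u)=\mathrm E_y[\rho_t(y)\varphi_*(g(u)-g(y))]$.

We have $P_t[\psi]=O(\Phi_t)$. By (12), $\nu_t[\psi]=O(\Phi_t+1/n)$. Also $Q_t[\psi]\le2\nu_t[\psi]+D_t$. So $f_2$ contributes $O(K(\Phi_t+D_t+1/n))$ to the loss, sampling and error terms of (9).

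The contribution of $f_1$ to these terms is at most
$$O(S)\cdot\big(\Lambda_t[1]+K\sqrt\delta+Kn^{-1/4}\ln n+KD_t'\big).$$
Here the sampling term is bounded by applying the definition of $D'_t$ to $\mathrm{clip}+2S$, and Lemma 4(B) to the constant $2S$.

Now sum over the $O(\sqrt n)$ generations. Lemmas 4, 5 and 8 and (18) give
$$P_\tau[g]-\langle g\rangle_1\le O(SK^{10}n^{1/4})+O(K^{13}b^2/\mu)+o(b).$$
The first term is $O(b/K^2)$ and the second is $O(b/K)$. This proves (R3).

Finally, (3), (4) and Chebyshev's inequality show that only a fraction $O(\delta)$ of the pairs in $P_\tau$ has $H<\theta_\tau/4$. Together with (R6), generation $\tau$ is sound. By Lemmas 7 and 8, it is regular. ∎

We can now prove the main result.

**Theorem 10.** *Let $p\in(0,1)$ and $c_0\ge2$ be constants. There is a constant $C$ such that the following holds for all sufficiently large $n$ divisible by four, all $\ell\in\{1,3,\dots,n/2+1\}$, and all $\mu$ with $\sqrt n\,e^{C\sqrt{\ln n}}\le\mu\le n^{c_0}$. Consider NSGA-II with uniform crossover, as defined in Section 2, on $\mathrm{CLIMB}_\ell$.*

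1. *For every tie-breaking rule in the critical layer, it finds a Pareto-optimal point in expected $\sqrt n\,e^{O(\sqrt{\ln n})}$ generations.*
2. *If it uses crowding distance and $\mu\ge4\ell$, it covers the front after $O(\ell\log n)$ further generations in expectation.*

*For the smallest $\mu$ allowed in the second statement, the expected total number of evaluations is $(n+\ell^2)e^{O(\sqrt{\ln n})}$.*

*Proof.* Let $C=50C_1$. We divide the run into three phases.

**Phase 1: Reach distance $4b$.** By Lemma 4, Lemma 9 and induction, whp every generation before the first one with $\theta_t<4b$ is regular. By Lemma 3(i), there are at most $T=O(\sqrt n)$ such generations. So whp $P_T$ contains a feasible point with $k<4b$.

**Phase 2: Create a Pareto-optimal point.** Consider any population with a feasible member. Let $k^*>0$ be the smallest value of $k$ among its feasible members. The members attaining $k^*$ form the first layer.

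While their number $X$ is below $\mu/2$, each generation creates a binomial number of exact copies of them, with mean at least $(1-p)X/4$. So with probability $\Omega(1)$, their number grows by a factor $1+\Omega(1)$. After expected $O(\log n)$ generations, either $k^*$ has decreased or $X\ge\mu/2$.

We then use the improving mutation from [1, Lemma 6]. Flip a zero of the first half and, if $d\neq0$, one of the at least $n/4$ bits that move $d$ towards zero. The result is feasible, since $\beta$ falls by at most $1/2$. This mutation has probability at least $k^*/(4en)$. So a generation decreases $k^*$ with probability $\Omega(\min\{1,\mu k^*/n\})$.

The phase therefore takes expected $O((k^*+n/\mu)\log n)$ generations. This is $O(b\log n)$ if Phase 1 succeeds, and $O(n\log n)$ in any case. Phase 1 fails with probability $O(n^{-2})$, so failures contribute $o(1)$.

There is one remaining case. With probability $e^{-\Omega(n\mu)}$, all of $P_0$ is infeasible. Each offspring is Pareto-optimal with probability at least $n^{-n}$, so this case also contributes $o(1)$. The first statement follows.

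**Phase 3: Cover the front.** The first layer now has at most $\ell$ objective vectors. For each of them, at least one and at most four individuals have positive crowding distance; see [3] and the proof of [1, Lemma 2]. As $\mu\ge4\ell$, no covered vector is lost.

If the value $d<(\ell-1)/2$ is covered, a one-bit mutation creates $d+1$ with probability $\Omega((n/4-d)/n)$ per generation. The symmetric statement holds for $d-1$. The expected waiting times sum to $O(\ell)$ for $\ell\le n/4$, and to $O(n\log n)$ otherwise. Both are $O(\ell\log n)$.

Multiplying the total number of generations by $\mu\le(\sqrt n+\ell)e^{O(L)}$ gives the last statement. ∎

## 4 Lower Bounds for Fixed and Dynamic Population Sizes

Two short arguments complement Theorem 10. The second is the classical counting argument of black-box complexity [18].

**Theorem 11.** *Let $\ell\in\{1,3,\dots,n/2+1\}$, and consider the time to find a Pareto-optimal point of $\mathrm{CLIMB}_\ell$.*

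1. *The algorithm of Section 2, with any polynomially bounded $\mu$, needs $\Omega(\sqrt{n/\ln n})$ generations in expectation.*
2. *Suppose that an algorithm creates search points only by uniform sampling, uniform crossover and bitwise mutation. Suppose also that all its other decisions, including population sizes, depend only on objective values and its own randomness. Then it needs $\Omega(n/\ln n)$ evaluations in expectation.*

*Proof.* For the first statement, whp all initial points have $k\ge n/5$. By Hoeffding's inequality and a union bound, whp every offspring of the first $n$ generations has $k(u)\ge\hat k-O(\sqrt{n\ln n})$. So the smallest value of $k$ falls by $O(\sqrt{n\ln n})$ per generation.

For the second statement, complement a uniformly random subset of the positions of the first half before each evaluation, using the same subset throughout. The three operators are invariant under this change, so the runtime distribution stays the same. The optimal first half is now uniform on $\{0,1\}^m$.

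Fix the randomness of the algorithm. There are at most $n^2$ objective vectors, so the first $j$ evaluations can involve at most $n^{2j}$ different points over all subsets. The success probability is thus at most $n^{2j}2^{-m}$. For $j=\lfloor n/(8\log_2n)\rfloor$, this is at most $2^{-n/4}$. ∎

The second statement covers GSEMO and the dynamic NSGA-II of [1], with or without uniform crossover. For $\ell\le n^{1/2+o(1)}$, the fixed population of Theorem 10 needs $n^{1+o(1)}$ evaluations. So none of these algorithms is faster by more than a factor $n^{o(1)}$.

## 5 Conclusions and Discussions

On $\mathrm{CLIMB}_\ell$, the polynomial advantage of dynamic population sizes proved in [1] depends on the absence of crossover. With uniform crossover, a polynomially bounded population of size at least $\sqrt n\,e^{C\sqrt{\ln n}}$ retains enough of its initial diversity to climb in $n^{1/2+o(1)}$ generations. This holds for any selection rule within the critical layer.

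The result has several limits. It is asymptotic, and the constant $C$ is large. The factor $e^{O(\sqrt{\ln n})}$ leaves room for a subpolynomial advantage of dynamic sizes. We assumed uniform parent selection and $\mu$ offspring per generation, and we did not analyze populations below our threshold. Finally, the proof uses that the layers of $\mathrm{CLIMB}_\ell$ are level sets of a single count. An extension to problems such as COCZ, where a layer mixes several distances to the front, would need weights that depend on both objectives.
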